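# The Price of a Reduced Basis in Spectral Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for bandits with smooth rewards on a graph are made scalable by keeping only the first $L$ eigenvectors of the Laplacian. We determine what this costs. On graphs with at most $N$ nodes and degree at most $\Delta\ge 10$, the best learner that sees $L$ eigenpairs exceeds the minimax regret of the graph by a worst-case factor
$$\Theta\Big(\min\big\{(N/L)^{1/2},\ (\Delta N/L)^{1/4},\ (\Delta^2N)^{1/6}\big\}\Big),$$
with universal constants and no logarithms. A constant factor therefore requires a constant fraction of all eigenvectors. On graphs of bounded degree, no algorithm improves by more than $O(N^{1/6})$ on one that ignores the edges. This factor is attained, and in the worst case the first $N^{1/3}$ eigenvectors do not reduce its order. The lower bound holds even if the learner also knows all eigenvalues and the graph up to isomorphism.

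## 1. Introduction

*A reduced basis* of a graph consists of the $L$ Laplacian eigenvectors with the smallest eigenvalues. It is a standard summary of a large graph, because a smooth function has little of its norm in the remaining eigenvectors. Valko et al. (2014) introduced spectral bandits, where the arms are nodes and the mean reward is smooth, and proposed running their algorithms on a reduced basis when the graph is large. They advise taking the largest affordable $L$, and they report that 10% of the eigenvectors did about as well as all of them on MovieLens data. The practice continues: Tong et al. (2026) use 200 eigenvectors for 10,000 nodes.

In this paper, we ask how far this approach can be improved. The learner receives the reduced basis and may use it in any way, with unlimited computation. We compare its worst-case regret with the minimax regret *of the same graph*, and we call the best ratio that can be guaranteed the *price* of the reduced basis. Since the first eigenvector is constant, the price for $L=1$ measures the entire value of knowing the graph.

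The difficulty is that eigenvectors approximate smooth functions well on average over the nodes, while regret depends on the best node. A short path attached to a large graph can carry the maximum of a smooth function and leave no trace in the reduced basis. We construct graphs that hide such a path, and we give two algorithms which show that no other construction is more harmful. Together, these results determine the price for every $N$, every $L$, and every degree bound $\Delta\ge10$.

## 2. Setting

Let $\mathcal G$ be a connected simple graph on a set $\mathcal V$ of $N\ge2$ nodes, with degrees at most $\Delta$. Edges have unit weight, except in Remark 2. The Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $q_1,\dots,q_N$. The energy of $f:\mathcal V\to\mathbb R$ is
$$\mathcal E(f)=f^{\mathsf T}\mathcal Lf=\sum_{\text{edges } uv}(f(u)-f(v))^2 .$$
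For a known $C>0$, the mean reward belongs to
$$\mathcal F(\mathcal G,C)=\{f:\mathcal V\to[-1,1]\ :\ \mathcal E(f)\le C^2\}.$$
Valko et al. (2014) add a ridge term $\lambda\|f\|_2^2$ to make the penalty invertible. For $\lambda\le C^2/(2N)$, their class lies between $\mathcal F(\mathcal G,C/\sqrt2)$ and $\mathcal F(\mathcal G,C)$, which affects only our constants.

In round $t\le T$, a possibly randomized policy $\pi$ picks a node $v_t$ and observes $f(v_t)$ plus independent standard Gaussian noise. We write
$$R_T(\pi,f)=\mathbb E\sum_{t=1}^T\big(\max f-f(v_t)\big),\qquad R_T(\pi,\mathcal G)=\sup_{f\in\mathcal F(\mathcal G,C)}R_T(\pi,f).$$
The minimax regret of the graph is $R_T^*(\mathcal G)=\inf_\pi R_T(\pi,\mathcal G)$. Throughout, $O$, $\Omega$ and $\Theta$ hide only universal constants.

We use two standard tools. The first is the effective resistance,
$$\operatorname{res}(u,v)=\max_{g\text{ nonconstant}}\frac{(g(u)-g(v))^2}{\mathcal E(g)}=\sum_{k=2}^N\frac{(q_k(u)-q_k(v))^2}{\lambda_k}.\tag{1}$$
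It is a metric, and it is at most the graph distance (Lyons & Peres, 2016, Chapter 2). Taking $g$ to be the indicator of $u$ shows that $\operatorname{res}(u,v)\ge1/\Delta$ for $u\ne v$. An *$r$-cover* is a set of nodes such that every node is within resistance $r$ of one of them.

The second is the MOSS algorithm of Audibert & Bubeck (2009). On $k$ arms with 1-sub-Gaussian noise, its regret is at most $39\sqrt{kT}$ plus the sum of the gaps (Lattimore & Szepesvári, 2020, Theorem 9.1). Our gaps are at most 2, so its regret is at most $41\sqrt{kT}$, and this is trivially true for $k>T$. Hence MOSS run on a set of nodes $S$ satisfies
$$R_T(\pi,f)\le41\sqrt{|S|T}+T\operatorname{loss}(S),\qquad \operatorname{loss}(S)=\max_{\mathcal V}f-\max_Sf.\tag{2}$$

## 3. Related Work

The closest work is on spectral bandits themselves. Valko et al. (2014) proved regret bounds of order $d\sqrt T$ and $\sqrt{dT}$, up to logarithms, where the effective dimension $d$ is computed from the eigenvalues. Their analysis covers a reduced basis when the reward lies in its span. Hanawal et al. (2015) and Kocák et al. (2020) gave $\Omega(\sqrt{dT})$ lower bounds on selected graphs. Ma & Scarlett (2026) proved a lower bound for general kernels that matches known upper bounds up to logarithms. These lower bounds concern a learner that knows the whole graph or kernel. They describe our benchmark $R_T^*$, and they do not address how closely a reduced basis can approach it.

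Truncation can be viewed as misspecification of a linear bandit, for which Du et al. (2020) and Lattimore et al. (2020) gave lower bounds. There, the residual is an arbitrary function of small supremum norm. Here, it has to be smooth on a graph of given size and degree whose own minimax regret is small. In regression under squared loss, truncation to a reduced basis achieves minimax rates (Green et al., 2023).

Babecki et al. (2023) studied weighted subgraphs that share their first eigenpairs with a given graph, as a notion of sparsification. Our hard graphs also arise by changing edges without changing these eigenpairs. The mechanism is the classical one of equitable partitions (Godsil & Royle, 2001).

The components of our algorithms are known. Playing on a net goes back at least to Kleinberg (2004), farthest-first traversal is due to Gonzalez (1985), and Zhu & Nowak (2020) run MOSS on random subsets of arms. Herbster (2008) used covers in the resistance metric for online prediction on graphs. The path argument in Lemma 5 is a discrete Agmon inequality, close to arguments of Lyons & Oveis Gharan (2018). Our contribution is the tight trade-off between the number of eigenvectors and the regret.

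## 4. Spectral Bandits with a Reduced Basis

An *$L$-learner* receives $\mathcal V$, $\Delta$, $C$, $T$ and the pairs $(\lambda_k,q_k)_{k\le L}$, and outputs a policy. SpectralUCB and SpectralEliminator on a reduced basis are examples.

### 4.1. The price

**Definition 1.** The **price** $P(N,L,\Delta)$ is the infimum over $L$-learners of
$$\sup\ \frac{R_T(\pi,\mathcal G)}{R_T^*(\mathcal G)},$$
where $\pi$ is the policy that the learner outputs. The supremum is over all $C>0$, all $T\ge1$, all connected graphs of degree at most $\Delta$ with between $\max\{L,2\}$ and $N$ nodes, and all orthonormal choices of their eigenvectors.

**Theorem 1.** *For all $N\ge2$, $1\le L\le N$ and $\Delta\ge10$,*
$$P(N,L,\Delta)=\Theta\Big(\min\big\{(N/L)^{1/2},\ (\Delta N/L)^{1/4},\ (\Delta^2N)^{1/6}\big\}\Big).$$

For $\Delta\le N$, there are three regimes.

| Number of eigenvectors | Order of the price |
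|---|---|
| $L\le (N/\Delta)^{1/3}$ | $(\Delta^2N)^{1/6}$ |
| $(N/\Delta)^{1/3}\le L\le N/\Delta$ | $(\Delta N/L)^{1/4}$ |
| $L\ge N/\Delta$ | $(N/L)^{1/2}$ |

Keeping a fixed fraction of the eigenvectors, such as 10%, is enough for a constant price, and no vanishing fraction is enough. In the first regime, the guarantee has the same order as with no information about the edges.

### 4.2. BlindMOSS

The first algorithm does not use the eigenvectors at all.

> **Algorithm 1: BlindMOSS**
>
> **Input:** $\mathcal V,\Delta,C,T$
>
> 1. Set $m=\lceil (N/\Delta)^{1/3}C^2T\rceil$.
> 2. If $m\ge N$, let $S=\mathcal V$. Otherwise, let $S$ be the set of nodes obtained in $m$ independent uniform draws.
> 3. Run MOSS on $S$.

**Theorem 2.** *For every $\mathcal G$, $C$ and $T$, BlindMOSS satisfies*
$$R_T(\pi,\mathcal G)=O\big((\Delta^2N)^{1/6}\big)\,R_T^*(\mathcal G).$$

**Remark 1.** Theorem 2 limits all spectral bandit algorithms, including those that use the full basis. On any given graph of bounded degree, none has worst-case regret smaller than that of BlindMOSS by more than a factor $O(N^{1/6})$.

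### 4.3. ReducedMOSS

The second algorithm builds nets from the reduced basis. It compares them with two other choices of arms, using regret bounds that it can compute. Define
$$y_v=\Big(\frac{q_k(v)}{\sqrt{\lambda_k}}\Big)_{k=2}^L,\qquad \operatorname{rad}(S)=\max_{v}\min_{s\in S}\|y_v-y_s\|_2,\qquad \tau=\min\big\{\lambda_L^{-1/2},\ \sqrt2\,\lambda_L^{-1/4}\big\},$$
with $\tau=\infty$ if $L=1$.

> **Algorithm 2: ReducedMOSS**
>
> **Input:** $\mathcal V,C,T,(\lambda_k,q_k)_{k\le L}$. Set $b=C\sqrt T$.
>
> 1. Let $S_1$ contain any one node. For $j<\min\{N,T\}$, obtain $S_{j+1}$ by adding a node farthest from $S_j$ in the embedding $y$.
> 2. Give $S_j$ the score $U_j=\sqrt j+b\,(\operatorname{rad}(S_j)+2\tau)$.
> 3. Give $\mathcal V$ the score $U_{\rm all}=\sqrt N$.
> 4. Give the set obtained in $\lceil b\sqrt N\rceil$ independent uniform draws the score $U_{\rm rand}=1+2N^{1/4}\sqrt b$.
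> 5. Run MOSS on a set with the smallest score.

**Theorem 3.** *For every $\mathcal G$, $L$, $C$ and $T$, ReducedMOSS satisfies*
$$R_T(\pi,\mathcal G)=O\Big(\min\big\{(N/L)^{1/2},(\Delta N/L)^{1/4}\big\}\Big)\,R_T^*(\mathcal G).$$
*It also satisfies $R_T(\pi,\mathcal G)=O(R_T^*(\mathcal G)+TC\tau)$.*

### 4.4. Lower bound

**Theorem 4.** *There is a universal constant $K_1\ge1$ such that for all integers $L,\ell,p\ge1$, there are isomorphic connected graphs $\mathcal G_1,\dots,\mathcal G_m$ on a common set of $N$ nodes with the following properties.*

1. *Their degrees are at most $p+9$, and $\max\{L,\ell\}\,\ell^2p<N\le K_1\max\{L,\ell\}\,\ell^2p$.*
2. *They have the same eigenvalues, and the same eigenspaces for $\lambda_1,\dots,\lambda_L$.*
3. *Let $T\ge\ell^2p$ and $C=\sqrt{\ell p/T}$. Then $R_T^*(\mathcal G_j)=O(\sqrt{\ell T})$ for each $j$, whereas every policy $\pi$ has*
$$\max_jR_T(\pi,\mathcal G_j)\ge \ell\sqrt{pT}/28 .$$

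An $L$-learner can be given the same input on all these graphs. This remains true if the input includes the unlabeled graph.

The choice $T=\ell^2p$ lies in the regime $T<N$ and gives *linear* regret. With $\ell=1$, we get graphs with $O(LT)$ nodes and minimax regret $O(\sqrt T)$, on which every $L$-learner has worst-case regret at least $T/28$. With $p=1$ and $L\ge\sqrt T$, the same holds for graphs of degree at most 10 and minimax regret $O(T^{3/4})$. Thus, even for a fixed horizon, the number of eigenvectors needed for nontrivial regret can grow linearly in $N$.

### 4.5. Scalability and computational complexity

Given the reduced basis, ReducedMOSS selects its arms in $O(NL\min\{N,T\})$ operations and solves no linear systems. The obstacle in Theorem 4 comes from the choice of eigenvectors as features. Remark 3 shows that $O(\log N)$ other features per node, computable in nearly linear time, give a constant ratio.

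## 5. Analysis

The upper bounds have two ingredients. First, small minimax regret forces the graph to have a small cover in the resistance metric (Section 5.1). Second, such a cover controls both the resistance diameter and the eigenvalue $\lambda_L$ (Section 5.2). We combine them in Sections 5.3 and 5.4, and we construct the hard graphs in Section 5.5. All lemmas are proved in the supplementary material.

### 5.1. Minimax regret and covers

The first lemma is the usual change-of-measure argument.

**Lemma 1.** *Let $m\ge2$, and let $h_1,\dots,h_m:\mathcal V\to[0,1]$ satisfy $\max h_j=1$ for each $j$ and $\sum_jh_j\le1$. If $0<\varepsilon\le\frac12\sqrt{m/T}$, then every policy has $\max_jR_T(\pi,\varepsilon h_j)\ge\varepsilon T/4$.*

**Lemma 2.** *If $M\ge2$ nodes have pairwise resistances at least $r>0$, then*
$$R_T^*(\mathcal G)\ge\tfrac1{12}\min\{T,\ \sqrt{MT},\ TC\sqrt r\}.$$

In particular, $R_T^*(\mathcal G)>0$. In Lemma 3 and in Sections 5.3 and 5.4, we set
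$$a=13R_T^*(\mathcal G)/\sqrt T,\qquad b=C\sqrt T,\qquad r=a^2/b^2 .$$

**Lemma 3.** *Either every policy has $R_T(\pi,\mathcal G)\le26R_T^*(\mathcal G)$, or both of the following hold.*

*(i) There is an $r$-cover $S^*$ of size $M$, where $2\le M\le a^2<T$.*

*(ii) $\min\{\sqrt N,\ b/\sqrt\Delta\}\le a$.*

Theorems 2 and 3 are immediate under the first alternative, so we assume (i) and (ii) in their proofs.

### 5.2. Paths and eigenvalues

**Lemma 4.** *(i) If $S$ is obtained in $m$ independent uniform draws, then $\mathbb E\operatorname{loss}(S)\le C\sqrt{N/m}$ for every $f\in\mathcal F(\mathcal G,C)$.*

*(ii) If there is an $r$-cover of size $M$, then all resistances are at most $M(2r+1)$.*

**Lemma 5.** *Let $L\ge2$, and let $g$ be orthogonal to $q_1,\dots,q_L$ with $\mathcal E(g)\le C^2$. Then (i) $\|g\|_\infty\le C\lambda_L^{-1/2}$, and (ii) $\|g\|_\infty\le \sqrt2\,C\lambda_L^{-1/4}$.*

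**Lemma 6.** *If there is an $r$-cover of size $M\le L/2$, then $1/\lambda_L\le2Nr/L$.*

### 5.3. Cumulative regret of BlindMOSS

*Proof of Theorem 2.* Let $\rho=(\Delta^2N)^{1/6}\ge1$, so that $m=\lceil\rho^2b^2/\Delta\rceil$. By Lemma 3,
$$\sqrt{|S|}\le\min\{\sqrt N,\ 1+\rho b/\sqrt\Delta\}\le1+\rho a\le2\rho a .$$
If $m\ge N$, the loss is zero, and (2) completes the proof.

Suppose that $m<N$. Then $b/\sqrt\Delta<\sqrt N$, so Lemma 3(ii) gives $b\le a\sqrt\Delta$. We bound the loss in two ways. Lemma 4(i) and the identity $\rho^3=\Delta\sqrt N$ give
$$\sqrt T\,\mathbb E\operatorname{loss}(S)\le b\sqrt{N/m}\le\frac{\sqrt{N\Delta}}{\rho}=\frac{\rho^2}{\sqrt\Delta}.$$
Lemma 4(ii) and (1) give
$$\sqrt T\,\mathbb E\operatorname{loss}(S)\le b\sqrt{M(2r+1)}\le a\sqrt{2a^2+b^2}\le\sqrt{3\Delta}\,a^2 .$$
The geometric mean of these two bounds is $3^{1/4}\rho a$. By (2), the regret is at most $84\rho a\sqrt T=O(\rho)R_T^*(\mathcal G)$. ∎

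### 5.4. Cumulative regret of ReducedMOSS

*Proof of Theorem 3.* We first show that the scores bound the regret. Write $f=f_0+g$, where $f_0$ is the projection on the span of $q_1,\dots,q_L$. Both parts have energy at most $C^2$. By the Cauchy–Schwarz inequality, $|f_0(u)-f_0(v)|\le C\|y_u-y_v\|_2$. Together with Lemma 5, this gives
$$\operatorname{loss}(S_j)\le C(\operatorname{rad}(S_j)+2\tau).$$
For the random set, $m=\lceil b\sqrt N\rceil$ satisfies $\sqrt m+b\sqrt{N/m}\le U_{\rm rand}$. The scores do not depend on the random draws, so (2) and Lemma 4(i) imply
$$R_T(\pi,\mathcal G)\le41\sqrt T\,\min\{\min_jU_j,\ U_{\rm all},\ U_{\rm rand}\}.\tag{3}$$

Next, we show that $\operatorname{rad}(S_M)\le2\sqrt r$. If this radius is positive, then $S_M$ and a node farthest from it form $M+1$ nodes whose pairwise distances in the embedding are at least $\operatorname{rad}(S_M)$. Two of them are within resistance $r$ of the same node of $S^*$. By (1), $\|y_u-y_v\|_2^2\le\operatorname{res}(u,v)$, so these two are at distance at most $2\sqrt r$. Consequently,
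$$U_M\le3a+2b\tau.\tag{4}$$
With (3), this proves the second claim.

For the first claim, let $n=N/L$ and $\rho=\min\{n^{1/2},(\Delta n)^{1/4}\}\ge1$. It suffices to find a score of at most $7\rho a$. If $\sqrt N\le a$, then $U_{\rm all}$ is one. Otherwise, Lemma 3(ii) gives $b\le a\sqrt\Delta$, and we consider two cases.

*Case $M\le L/2$.* Lemma 6 gives $1/\lambda_L\le2na^2/b^2$. Therefore
$$b\tau\le\min\big\{a\sqrt{2n},\ 2^{3/4}n^{1/4}\sqrt{ab}\big\}\le2\rho a,$$
and $U_M\le7\rho a$ by (4).

*Case $M>L/2$.* Now $N=nL<2na^2$. Therefore
$$U_{\rm all}\le a\sqrt{2n},\qquad U_{\rm rand}\le1+2a(2\Delta n)^{1/4}\le4a(\Delta n)^{1/4}.$$
One of these two scores is at most $4\rho a$. ∎

**Remark 2.** Lemmas 1, 2, 3(i), 5(i) and 6 hold for arbitrary positive edge weights, with the same proofs. If we omit the random set and take $\tau=\lambda_L^{-1/2}$, the two cases above give the ratio $O(\sqrt{N/L})$ without using Lemma 3(ii). Together with Theorem 1 for $\Delta\ge N$, this shows that the price over all connected weighted graphs is $\Theta(\sqrt{N/L})$.

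**Remark 3.** Spielman & Srivastava (2011) compute, in time nearly linear in the number of edges, vectors of dimension $O(\log N)$ with the following property. With probability at least $1-1/N$, all their squared distances are between $1/2$ and $3/2$ times the corresponding resistances. Use these vectors as $y_v$ in Algorithm 2, with $\tau=0$. On that event, $\operatorname{loss}(S_j)\le\sqrt2\,C\operatorname{rad}(S_j)$, so (3) still holds, and the proof of (4) gives $U_M\le4a$. The regret is then $O(R_T^*(\mathcal G))$. The same guarantee requires $\Omega(N)$ eigenvectors.

### 5.5. Hard graphs

We hide a path of length $\ell$ in a graph whose other nodes are within resistance $O(1/p)$ of each other. The reward can then rise by $\Omega(C\sqrt\ell)$ along the path, while it varies by only $O(C/\sqrt p)$ elsewhere.

We use one known family of expanders. For odd primes $\nu$, consider the Cayley graph of $\mathrm{SL}_2(\mathbb F_\nu)$ with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\ \pm1&1\end{smallmatrix}\right)$. Its second Laplacian eigenvalue is bounded below by a positive universal constant, as a consequence of Selberg's theorem (Lubotzky, 1994, Section 4.4). These graphs are 4-regular and vertex-transitive, and they have $\nu^3-\nu\ge24$ nodes. By (1), their resistances are at most a universal constant $\kappa_0$. By Bertrand's postulate, for every $x\ge1$ one of them has between $x$ and $24x$ nodes. We call it an *expander for $x$*.

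Fix $\kappa=4\kappa_0+8$ and an integer $K$ with $K^2>210\kappa$.

**Lemma 7.** *For all $\ell,p\ge1$, there are graphs $F$ and $F'$ of degree at most $p+4$ on a common node set $X=Y\sqcup Z$ such that:*

*(i) $1\le|Y|\le5$, $|Z|\ge\max\{\ell p,24\}$ and $|X|\le30\ell p$;*

*(ii) $F'$ has no edge between $Y$ and $Z$;*

*(iii) both $F$ and the subgraph of $F'$ induced on $Z$ are connected, with all resistances at most $\kappa/p$.*

**The base.** Let $H$ be an expander for $\max\{L,\ell\}$. Attach to each of its nodes a path of $K\ell$ new nodes, called a *bristle*. The resulting graph $B$ has degree at most 5. Choose one bristle, and let $x_0,x_1,\dots,x_\ell$ be its last $\ell+1$ nodes, where $x_\ell$ is the leaf.

**The graph.** The graph $\mathcal G$ has a node $(x,u)$ for each node $x$ of $B$ and each $u\in X$. We call $\{x\}\times X$ the *cell* of $x$. There are two kinds of edges.

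- For each edge $xx'$ of $B$ and each $u\in X$, we join $(x,u)$ to $(x',u)$.
- We place a copy of $F'$ in each of the cells of $x_1,\dots,x_\ell$, and a copy of $F$ in every other cell.

We call $\{x_1,\dots,x_\ell\}\times Y$ the *needle*. It meets the rest of the graph only through the cell of $x_0$. The graph is connected, and its degree is at most $p+9$. It has $|H|(K\ell+1)|X|$ nodes, so Property 1 of Theorem 4 holds with $K_1=1440K$.

Let $\mathcal W$ be the space of functions that are constant on each cell. We identify them with functions on $B$.

**Lemma 8.** *The Laplacian of $\mathcal G$ preserves $\mathcal W$ and acts on it as the Laplacian of $B$. Every eigenvector of $\mathcal G$ with eigenvalue at most $\lambda_L$ belongs to $\mathcal W$.*

**Lemma 9.** *Any two nodes of $\mathcal G$ outside the needle are at resistance $O(1/p)$.*

*Proof of Theorem 4.* Choose $\lfloor|X|/5\rfloor$ disjoint subsets of $X$ of size $|Y|$. For each of them, fix a permutation $\sigma$ of $X$ that maps $Y$ onto it. For each bristle, fix an automorphism $\psi$ of $B$ that maps the chosen bristle onto it. This is possible because $H$ is vertex-transitive. Relabeling $\mathcal G$ by the maps $(x,u)\mapsto(\psi(x),\sigma(u))$ gives
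$$m=|H|\,\lfloor|X|/5\rfloor\ge\max\{2,\ \ell^2p/10\}$$
isomorphic graphs $\mathcal G_j$ with pairwise disjoint needles.

These graphs have the same cells and the same edges between cells. Their Laplacians therefore agree on $\mathcal W$, and Lemma 8 gives Property 2.

To bound $R_T^*(\mathcal G_j)$, run MOSS on the needle and one other node. By Lemma 9 and (1), the loss of this set is $O(C/\sqrt p)$. Thus (2) gives
$$R_T^*(\mathcal G_j)\le41\sqrt{(5\ell+1)T}+O(TC/\sqrt p)=O(\sqrt{\ell T}).$$

For the lower bound, define $h$ on $\mathcal G$ by $h(x_i,u)=i/\ell$ for $1\le i\le\ell$ and $u\in Y$, and $h=0$ elsewhere. By Lemma 7(ii), only edges between cells contribute to its energy, so $\mathcal E(h)=|Y|/\ell\le5/\ell$. Let $h_j$ be the relabeled function on $\mathcal G_j$. The functions $h_j$ have disjoint supports and maximum 1. Set
$$\varepsilon=\frac\ell7\sqrt{\frac pT}.$$
Then $\varepsilon\le1$ and $5\varepsilon^2/\ell\le C^2$, so $\varepsilon h_j\in\mathcal F(\mathcal G_j,C)$. Also, $\varepsilon\le\frac12\sqrt{m/T}$, because $2\sqrt{10}<7$. By Lemma 1, every policy has regret at least $\varepsilon T/4=\ell\sqrt{pT}/28$ on one of these instances. ∎

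**Remark 4.** For $p=1$, we can also make the degree of each node the same in all the graphs $\mathcal G_j$. Let $F'$ be the disjoint union of an expander for $\ell$, on $Z$, and a clique on a set $Y$ of five nodes. Obtain $F$ by replacing an edge $uu'$ of the expander and an edge $vv'$ of the clique with $uv$ and $u'v'$.

In $F$, a path of length 4 through $Y$ replaces the edge $uu'$, and every node of $Y$ is within distance 2 of $Z$. Resistances in $F$ are therefore at most $4\kappa_0+4$, and all conditions of Lemma 7 hold. Both graphs are 4-regular, so the degree of $(x,u)$ depends only on $x$. Hence the lower bound for bounded degree also applies to learners that see all degrees.

### 5.6. The price

*Proof of Theorem 1.* Let $\rho$ be the minimum in the statement. It is nondecreasing in $N$. The upper bound follows by running whichever of the two algorithms has the smaller factor in Theorems 2 and 3.

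For the lower bound, let $s=\rho^2/(100K_1)$. If $s<1$, the trivial bound $P\ge1$ suffices. Otherwise, set
$$p=\min\{\Delta-9,\lfloor s\rfloor\},\qquad\ell=\lfloor s/p\rfloor,$$
so that $s/2\le\ell p\le s$. We check that $\max\{L,\ell\}\,\ell^2p\le N/K_1$.

If $p=\lfloor s\rfloor$, then $\ell=1$, and $Lp\le Ls\le N/K_1$ because $\rho^2\le N/L$. Otherwise, $p=\Delta-9\ge\Delta/10$. The inequalities $\rho^4\le\Delta N/L$ and $\rho^6\le\Delta^2N$ then give
$$L\ell^2p\le\frac{10Ls^2}{\Delta}\le\frac N{K_1},\qquad \ell^3p\le\frac{100s^3}{\Delta^2}\le\frac N{K_1}.$$

Thus the graphs of Theorem 4 have between $\max\{L,2\}$ and $N$ nodes and degree at most $\Delta$. By Property 2, we can give the learner the same eigenpairs on all of them, so it outputs a single policy. By Property 3, its ratio on one of them is $\Omega(\sqrt{\ell p})=\Omega(\rho)$. ∎

## 6. Conclusion

We determined, up to universal constants, how much regret a spectral bandit algorithm must give up when it sees only the first $L$ eigenpairs. A constant fraction of the basis is necessary and sufficient to stay within a constant of the minimax regret. On graphs of bounded degree, the price has order $(N/L)^{1/4}$ until it reaches $N^{1/6}$, which is the price of ignoring the graph.

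These results are worst-case over graphs and smooth rewards, so they are consistent with good performance of a small basis on particular data. We leave open the price when $C$ is unknown, and the price for learners that also see the degrees when $\Delta$ grows with $N$.

## Supplementary Material

### Minimax regret and covers

*Proof of Lemma 1.* Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the history under the rewards $0$ and $\varepsilon h_j$. Let $A_j=\sum_th_j(v_t)\in[0,T]$. Since $\sum_jA_j\le T$, some $j$ has $\mathbb E_0A_j\le T/m$. For this $j$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)=\frac{\varepsilon^2}2\,\mathbb E_0\sum_th_j(v_t)^2\le\frac{\varepsilon^2T}{2m}\le\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\mathbb E_jA_j\le T/m+T/4\le3T/4$, and the regret $\varepsilon(T-\mathbb E_jA_j)$ is at least $\varepsilon T/4$. ∎

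*Proof of Lemma 2.* Let $S$ be the set of these $M$ nodes. For $s\in S$, let $h_s$ equal the indicator of $s$ on $S$ and be harmonic outside $S$. By the maximum principle, $h_s\ge0$ and $\sum_sh_s=1$.

We use two classical facts. First, there are weights $c_{ss'}\ge0$ that make $S$ a connected weighted graph with the same pairwise resistances as in $\mathcal G$, and in which the energy of a function equals the energy of its harmonic extension to $\mathcal G$. This is the Kron reduction (Dörfler & Bullo, 2013). Second, every connected weighted graph on $M$ nodes satisfies $\sum_{\{s,s'\}}c_{ss'}\operatorname{res}(s,s')=M-1$ (Foster, 1949). Together, they give
$$\sum_{s\in S}\mathcal E(h_s)=2\sum_{\{s,s'\}}c_{ss'}\le\frac{2(M-1)}r .$$
Thus fewer than $(M-1)/2$ of the functions $h_s$ have energy above $4/r$. At least $\max\{2,M/2\}$ functions remain. Set
$$\varepsilon=\min\{1,\ \sqrt{M/(8T)},\ C\sqrt r/2\}.$$
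For each remaining function, $\varepsilon h_s\in\mathcal F(\mathcal G,C)$. Lemma 1 gives $R_T^*(\mathcal G)\ge\varepsilon T/4$, and the claim follows because $4\sqrt8<12$. ∎

*Proof of Lemma 3.* If $a\ge\sqrt T$, every policy has regret at most $2T\le2a\sqrt T=26R_T^*(\mathcal G)$. So assume that $a<\sqrt T$.

Let $S^*$ be a maximal set with pairwise resistances at least $r$, and let $M=|S^*|$. By maximality, $S^*$ is an $r$-cover. If $M=1$, all resistances are at most $2r$, and every policy has regret at most $TC\sqrt{2r}=a\sqrt{2T}\le26R_T^*(\mathcal G)$. If $M\ge2$, Lemma 2 gives
$$\frac{a\sqrt T}{13}\ge\frac1{12}\min\{T,\ \sqrt{MT},\ a\sqrt T\}.$$
The minimum is therefore smaller than $a\sqrt T$, which is smaller than $T$. So it equals $\sqrt{MT}$, and (i) follows.

For (ii), suppose that $a<b/\sqrt\Delta$. Then $r<1/\Delta$, so the only $r$-cover is $\mathcal V$, and $N=M\le a^2$. ∎

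### Paths and eigenvalues

*Proof of Lemma 4.* (i) List the nodes as $u_0,\dots,u_{N-1}$ in order of graph distance from a maximizer $u_0$ of $f$. Since the graph is connected, $u_j$ is within distance $j$ of $u_0$. Let $J$ be the smallest index drawn. By (1), $\operatorname{loss}(S)\le C\sqrt J$. Moreover,
$$\mathbb EJ=\sum_{j=1}^{N-1}(1-j/N)^m\le N\int_0^1(1-x)^m\,dx\le N/m .$$
Jensen's inequality gives the claim.

(ii) Assign each node to a node of the cover within resistance $r$, with each node of the cover assigned to itself. Link two nodes of the cover if an edge joins their classes. Linked nodes are within resistance $2r+1$, and the links form a connected graph on $M$ nodes. By the triangle inequality, all resistances are at most $2r+(M-1)(2r+1)\le M(2r+1)$. ∎

*Proof of Lemma 5.* We have $\|g\|_\infty\le\|g\|_2\le C\lambda_L^{-1/2}$, which is (i).

For (ii), change the sign of $g$ if necessary, so that $g(u_0)=\|g\|_\infty$ for some node $u_0$. Since $g$ sums to zero, there is a simple path $u_0,\dots,u_k$ with $g(u_k)\le0$. Put $\gamma_i=\max\{g(u_i),0\}$. By the Cauchy–Schwarz inequality,
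$$\|g\|_\infty^2=\sum_{i<k}(\gamma_i-\gamma_{i+1})(\gamma_i+\gamma_{i+1})\le\sqrt{\mathcal E(g)}\cdot2\|g\|_2\le2C^2\lambda_L^{-1/2}.\qquad∎$$

*Proof of Lemma 6.* Let $z_v=(q_k(v)/\sqrt{\lambda_k})_{k=2}^N$. Then
$$\|z_u-z_v\|_2^2=\operatorname{res}(u,v),\qquad\sum_vz_v=0,\qquad\sum_vz_vz_v^{\mathsf T}=\operatorname{diag}(1/\lambda_2,\dots,1/\lambda_N).$$
The differences $z_s-z_{s'}$ between nodes of the cover span a space of dimension at most $M-1$. Let $\Pi$ be the projection on its orthogonal complement. It maps all nodes of the cover to one point $z$. Since the vectors $\Pi z_v$ have mean zero,
$$\sum_v\|\Pi z_v\|_2^2\le\sum_v\|\Pi z_v-z\|_2^2\le Nr .$$
The left side equals $\operatorname{tr}\big(\Pi\operatorname{diag}(1/\lambda_2,\dots,1/\lambda_N)\big)$. By Ky Fan's principle, it is at least
$$\sum_{k>M}\frac1{\lambda_k}\ge\frac{L-M}{\lambda_L}\ge\frac L{2\lambda_L}.\qquad∎$$

### Hard graphs

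*Proof of Lemma 7.* Let $E$ be an expander for $\ell$. Let $Z$ be the node set of the Cartesian product of $E$ with a clique on $p$ nodes, and let $Y$ consist of one new node. The graph $F'$ is this product, with the new node isolated. The graph $F$ also joins the new node to all $p$ nodes of one copy of the clique. The degree bound, (i) and (ii) are immediate.

For (iii), let $g$ have energy at most 1 on $F$, or on the product. For a node $e$ of $E$, let $\bar g(e)$ be the mean of $g$ over the clique of $e$. By convexity, $\bar g$ has energy at most $1/p$ on $E$. Any two of its values therefore differ by at most $\sqrt{\kappa_0/p}$.

The energy inside the clique of $e$ equals $p\sum_i(g(e,i)-\bar g(e))^2$, so each value in that clique is within $1/\sqrt p$ of $\bar g(e)$. In $F$, convexity also places the value at the new node within $1/\sqrt p$ of the mean of its neighbors. By (1), all resistances are at most $(2+\sqrt{\kappa_0})^2/p\le\kappa/p$. ∎

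For the last two proofs, fix a function $g$ on $\mathcal G$. Let $\mathcal E_x$ be the part of its energy that comes from edges inside the cell of $x$, and put $o_x=\sqrt{\kappa\mathcal E_x/p}$. By Lemma 7(iii), the values of $g$ on $\{x\}\times Z$ differ by at most $o_x$. If the cell carries $F$, the same holds on the whole cell.

*Proof of Lemma 8.* For a function in $\mathcal W$, edges inside cells contribute nothing to the Laplacian, and edges between cells reproduce the Laplacian of $B$. This proves the first claim. Since the Laplacian is symmetric, it also preserves $\mathcal W^\perp$. We compare its eigenvalues on these two spaces.

For each bristle, consider the function on $B$ that equals $i$ at the $i$-th node of the bristle and zero elsewhere. Its energy is $K\ell$, and its squared norm is at least $(K\ell)^3/3$. The supports of these $|H|\ge L$ functions are disjoint and have no edges between them. By the min-max principle, at least $L$ eigenvalues on $\mathcal W$ are at most $3/(K\ell)^2$.

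Now let $g\in\mathcal W^\perp$, so that $g$ sums to zero on each cell. If the cell of $x$ carries $F$, then $|g|\le o_x$ on it, and it contributes at most $|X|o_x^2$ to $\|g\|_2^2$.

If the cell of $x$ carries $F'$, let $\eta_x=\max_{u\in Y}|g(x,u)|$. The sum of $g$ over $\{x\}\times Z$ is at most $5\eta_x$ in absolute value. Splitting $g$ on this set into its mean and its deviation from the mean, we obtain
$$\sum_{u\in X}g(x,u)^2\le5\eta_x^2+\frac{25\eta_x^2}{|Z|}+|Z|o_x^2\le|X|o_x^2+10\eta_x^2 .$$
Each node of the needle is within distance $\ell$ of the cell of $x_0$, which carries $F$. Hence $\eta_x\le o_{x_0}+\sqrt{\ell\,\mathcal E(g)}$, and so $\eta_x^2\le2(\kappa+\ell)\mathcal E(g)$.

Exactly $\ell$ cells carry $F'$, and $\sum_x\mathcal E_x\le\mathcal E(g)$. Summing over all cells gives
$$\|g\|_2^2\le\big(30\kappa\ell+20\ell(\kappa+\ell)\big)\mathcal E(g)\le70\kappa\ell^2\,\mathcal E(g).$$
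Every eigenvalue on $\mathcal W^\perp$ is therefore at least $1/(70\kappa\ell^2)$. By the choice of $K$, this is strictly greater than $3/(K\ell)^2$, which is at least $\lambda_L$. ∎

*Proof of Lemma 9.* Let $\mathcal E(g)\le1$, and let $\bar g(x)$ be the mean of $g$ over $\{x\}\times Z$. Every node $(x,u)$ outside the needle satisfies
$$|g(x,u)-\bar g(x)|\le o_x\le\sqrt{\kappa/p}.$$
By convexity, $\bar g$ has energy at most $1/|Z|\le1/(\ell p)$ on $B$. All resistances in $B$ are at most $2K\ell+\kappa_0$, so any two values of $\bar g$ differ by at most $\sqrt{(2K+\kappa_0)/p}$. By (1), the resistance between two nodes outside the needle is at most $\big(2\sqrt\kappa+\sqrt{2K+\kappa_0}\big)^2/p$. ∎
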